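# THE BLACK BOX APPROXIMABILITY OF COMMON SPANNING SETS OF MATROIDS

Claude

*Autonomous unpublished manuscript*

Given $p$ matroids on $n$ weighted elements, the greedy algorithm finds a set spanning all of them whose weight is within a factor $H(p)\approx\ln p$ of the minimum. We ask how much of this factor is due to lack of information. Each matroid has its own rank oracle, randomisation is allowed, and only oracle calls are counted. It is shown that for fixed $p$, the best expected ratio attainable with polynomially many calls is $\Theta(\sqrt{\ln p})$: for large $p$ it lies between $\frac17\sqrt{\ln p}$ and $2\sqrt{\ln p}+O(\ln\ln p)$.

The polynomial in the upper bound has degree $O(\ln^2p)$. A fixed polynomial in $n$ and $p$ suffices for the ratio $(1+o(1))\ln p/\ln\ln p$.

## 1. Introduction

Let $M_1,\dots,M_p$ be matroids on $N=\{1,\dots,n\}$ with rank functions $r_1,\dots,r_p$, and let $f_j>0$ for $j\in N$. The common spanning set problem is

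$$(S)\qquad Z=\min_{S\subseteq N}\Big\{f(S)=\sum_{j\in S}f_j:\ r_i(S)=r_i(N),\quad i=1,\dots,p\Big\}.$$

As a corollary of his analysis of submodular set covering, Wolsey [13] showed that the greedy algorithm applied to $z=\sum_i r_i$ returns a solution of value $Z^G\le H(p)Z$, where $H(p)=1+\frac12+\dots+\frac1p$. In the last section of the same paper he studied *black box* algorithms, which are charged only for the function values they look at. He did not put the two together, and it is natural to do so: is a loss of order $\ln p$ unavoidable for a polynomial black box algorithm for $(S)$?

Here a black box algorithm is given $N$ and $f$, and may call a subroutine for each $r_i$. It may toss coins and compute without restriction. It must always return a feasible set, and its bound on the number of calls must hold on every run. It has *performance measure* $\alpha$ if its solution has expected value at most $\alpha Z$ on every instance.

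Our main result is that for fixed $p$, the best performance measure of a polynomial black box algorithm has order $\sqrt{\ln p}$. Roughly, an independent random sample of cost $tZ$ leaves a fraction $e^{-t}$ of the rank of each matroid unspanned. A set of cost about $Z$ that passes a certain local test then gains nearly a *further* factor $e^{-t}$, and this can be repeated. A total outlay of $(s+t)Z$ thus leaves about $e^{-st}$ of the rank, and we take $s\approx t\approx\sqrt{\ln p}$.

Problem $(S)$ also appears in [8] as the minimum basis hitting set problem. We know of no earlier guarantee of order $o(\ln p)$ with polynomially many calls. With matroids of rank one, $(S)$ is the set covering problem with $p$ rows, for which the ratio $(1-\varepsilon)\ln p$ is NP-hard when $p$ is part of the input [3, 5]. Our algorithm accordingly uses exponential time between calls.

The exact solution of $(S)$ is dual to matroid intersection, and requires exponentially many calls already for $p=3$ [4]. The closest work on approximation is that of Hajiaghayi and Mittal [6]. They show that for a largest common *independent* set of $p$ matroids, the best ratio with polynomially many calls is $(\frac14+o(1))p$, and is attained in polynomial time. For spanning sets, by contrast, unlimited computation helps by an unbounded factor, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

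Section 2 describes the test and the algorithm and proves the upper bounds. Section 3 proves the lower bound, which needs no complexity assumption.

## 2. A test for spanning sets and the sampling heuristic

For a matroid $M$ on $N$ with rank function $r$ and closure operator $\operatorname{cl}$, let $d_M(S)=r(N)-r(S)$. The contraction $M/U$ is kept on the ground set $N$, the elements of $U$ becoming loops, so that $d_{M/U}(S)=d_M(S\cup U)$. Write $x(A)=\sum_{j\in A}x_j$. The polyhedron

$$P(M)=\{x\ge0:\ x(N\setminus S)\ge d_M(S)\quad\forall S\subseteq N\}$$

consists of the vectors that dominate a convex combination of bases; see [11], or the remark following the Corollary in [13]. Clearly $P(M)\subseteq P(M/U)$.

Fix $x\in P(M)$. Give each element $j$ an independent exponential clock of rate $x_j$, and let $S_t$ be the set of elements whose clocks have rung by time $t$. Put

$$D_M(t)=\mathbf E\,d_M(S_t),\qquad h_M(t)=\mathbf E\,x(N\setminus\operatorname{cl}S_t).$$

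Then $D_M'=-h_M$, the function $h_M$ is nonincreasing, and $h_M\ge D_M$ because $x\in P(M)$. As in [2], it follows that

$$D_M(t)\le e^{-t}r(N),\qquad \tau\,h_M(t+\tau)\le D_M(t)\quad(\tau\ge0).\tag{1}$$

The first bound can be restricted to the elements that are not almost certain to be spanned.

**Proposition 1.** *Let $\varepsilon>0$ and $X=\{j:\Pr[j\notin\operatorname{cl}S_t]>\varepsilon\}$. Then $D_M(t)\le e^{-t}x(X)+\varepsilon r(N)$.*

**Proof.** For any basis $B$,

$$d_M(S_t)\le d_{M/(B\setminus X)}(S_t)+|(B\setminus X)\setminus\operatorname{cl}S_t|.$$

The matroid $M/(B\setminus X)$ has rank $|B\cap X|$, so by (1) the first term has mean at most $e^{-t}|B\cap X|$. The second has mean at most $\varepsilon r(N)$. Now average over a distribution of bases whose marginals are at most $x$. ∎

Next we define the test. Fix an integer $k\ge1$. For $S,R\subseteq N$ let $R_S=R\cap\operatorname{cl}S$. Call an element $j\in S$ *exposed* if

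$$j\notin\operatorname{cl}\big((S\setminus J)\cup R_S\big)\quad\text{for some }J\subseteq S\text{ with }|J|\le k.$$

Such a set $J$ necessarily contains $j$. We say that $R$ *passes the test* $(M,S)$ if at most $k|R\setminus\operatorname{cl}S|$ elements are exposed.

**Proposition 2.** a) *Every spanning set of $M$ passes the test $(M,S)$.*

b) *The outcome of the test for all sets $R$ is determined by at most $(n+1)^{2k}$ values of $r$, namely $r((S\setminus J)\cup A)$ for $J\subseteq S$, $A\subseteq N$ and $|J|,|A|\le k$.*

**Proof.** a) If $R$ spans $M$, then $M/R_S$ has rank at most $|R\setminus\operatorname{cl}S|$. Start with $T=S$. While $T$ contains an exposed element $j$, delete from $T$ a set $J$ that witnesses this. Afterwards $T\subseteq S\setminus J$ no longer spans $j$ in $M/R_S$, so its rank there has dropped. Hence there are at most $|R\setminus\operatorname{cl}S|$ steps. Each removes at most $k$ elements, and together they remove all the exposed ones.

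b) The listed values determine $\operatorname{cl}S$. For $|J|\le k$, the rank of $(S\setminus J)\cup R_S$ is at most $r(S)\le r(S\setminus J)+k$. It therefore equals the maximum of $r((S\setminus J)\cup A)$ over $A\subseteq R_S$ with $|A|\le k$. Finally, $J$ is a witness for $j\in J$ exactly when this rank increases on replacing $J$ by $J\setminus\{j\}$. ∎

To handle the costs, let $M_{i\theta}=M_i/\{j:f_j\le\theta\}$ for $\theta\ge0$. At most $pn$ distinct matroids of positive rank arise in this way. When the greedy algorithm extends a set $U$ to a spanning set of $M_i$, it adds exactly $d_{M_{i\theta}}(U)$ elements of cost greater than $\theta$. So the extension costs

$$\int_0^\infty d_{M_{i\theta}}(U)\,d\theta,\qquad\text{and moreover}\qquad\int_0^\infty d_{M_{i\theta}}(\emptyset)\,d\theta\le Z.\tag{2}$$

The heuristic keeps a list of all sets that might still be optimal, in the manner of the halving algorithm of learning theory [9]. Its parameters are integers $s,k\ge1$ and times $t_l=t_0+2l\tau$, $l=0,\dots,s$.

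**A Sampling Heuristic for $(S)$**

Compute $Z^G$. For each budget $Z'=Z^G(1+1/s)^{-e}$, where $e=0,1,\dots,\lceil\log_{1+1/s}H(p)\rceil$, set $\mathcal C=\{R\subseteq N:f(R)\le Z'\}$. Then perform $pn^2$ iterations of the following steps, abandoning the budget if $\mathcal C$ becomes empty.

*Step 1.* Let $x$ be $(1+1/s)$ times the average of the characteristic vectors of the sets in $\mathcal C$. If $x(N\setminus F)<d_{M_i}(F)$ for some $i$ and $F$, delete from $\mathcal C$ all $R$ with $|R\setminus F|<d_{M_i}(F)$, and repeat Step 1.

*Step 2.* Draw $R_1,\dots,R_s$ uniformly from $\mathcal C$, and draw the process $(S_t)$ with rates $x$, all independently. Put $U_l=R_1\cup\dots\cup R_l$ and $U_0=\emptyset$. Extend $U_s\cup S_{t_s}$ greedily to a spanning set of each $M_i$, and record the union of these extensions.

*Step 3.* For all $i$, $\theta$ and $l=0,\dots,s-1$, delete from $\mathcal C$ all sets that fail the test $(M_{i\theta}/U_l,\,S_{t_l})$.

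Return the cheapest among the greedy solution and the recorded sets.

**Theorem 1.** *Let $p\ge3$. With suitable parameters, the sampling heuristic is a randomised black box algorithm for $(S)$ that has*

i) *performance measure $2\sqrt{\ln p}+O(\ln\ln p)$, with $p^{O(1)}(n+1)^{O(\ln^2p)}$ calls; or*

ii) *performance measure $(1+o(1))\ln p/\ln\ln p$ as $p\to\infty$, with $(np)^{O(1)}$ calls.*

The proof uses two further results. The first is a two-measure concentration inequality due to Talagrand [12]. We include the proof, since our elements have unequal probabilities.

**Proposition 3.** *Let $\mathcal A$ be a nonempty family of subsets of $N$ that is closed under taking subsets, and let $\operatorname{dist}(S,\mathcal A)=\min\{|J|:S\setminus J\in\mathcal A\}$. For $t>0$ and $\lambda>1$,*

$$\mathbf E\big[\lambda^{\operatorname{dist}(S_t,\mathcal A)}\big]\cdot\Pr[S_{\lambda t}\in\mathcal A]\le1.$$

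**Proof.** We use induction on $n$, the case $n=0$ being trivial. Let $a=1-e^{-tx_n}$ and $b=1-e^{-\lambda tx_n}$. Convexity of the exponential gives $b(1-a)\ge\lambda a(1-b)$.

Let $\mathcal A_0$ and $\mathcal A_1$ consist of the sets $S\subseteq N\setminus\{n\}$ with $S\in\mathcal A$ and with $S\cup\{n\}\in\mathcal A$ respectively. Their probabilities at time $\lambda t$ are $\pi>0$ and $u\pi$ for some $u\in[0,1]$. For $n\notin S$ we have $\operatorname{dist}(S,\mathcal A)=\operatorname{dist}(S,\mathcal A_0)$, while $\operatorname{dist}(S\cup\{n\},\mathcal A)$ is at most both $1+\operatorname{dist}(S,\mathcal A_0)$ and $\operatorname{dist}(S,\mathcal A_1)$.

Put $v=\max\{u,1/\lambda\}$. By induction, the product in question is at most

$$\Big(1-a+\frac av\Big)(1-b+bv)=1+(1-v)\Big[\frac{a(1-b)}{v}-b(1-a)\Big]\le1.\qquad∎$$

The second result says that a set exposing few elements makes substantial progress, whether or not it spans.

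**Proposition 4.** *Let $x\in P(M)$ with all $x_j\le2$, let $t\ge1$ and $R\subseteq N$, and let $\xi$ be the expected number of exposed elements when $R$ takes the test $(M,S_t)$.*

a) *If $\tau,\varepsilon>0$ and $(1+\tau/t)^k\ge2/\varepsilon$, then $D_{M/R}(t+\tau)\le6e^{-t}\xi+\varepsilon r(N)$.*

b) *For any $k\ge1$, $h_{M/R}(t)\le\xi/t$.*

**Proof.** Let $\mathcal A_j=\{S:j\notin\operatorname{cl}(S\cup R)\}$. If $j\in S_t$ and $\operatorname{dist}(S_t\setminus\{j\},\mathcal A_j)\le k-1$, then $j$ is exposed, since $R_{S_t}\subseteq R$. These two events are independent.

a) Let $X=\{j:\Pr[S_{t+\tau}\in\mathcal A_j]>\varepsilon\}$. For $j\in X$, Proposition 3 and Markov's inequality give

$$\Pr[\operatorname{dist}(S_t,\mathcal A_j)\ge k]\le(1+\tau/t)^{-k}/\varepsilon\le\tfrac12.$$

Removing $j$ from $S_t$ does not increase the distance. Also $\Pr[j\in S_t]\ge1-e^{-x_j}\ge x_j/3$. Hence $j$ is exposed with probability at least $x_j/6$, and $x(X)\le6\xi$. Apply Proposition 1 to $M/R$ at time $t+\tau$.

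b) We have $\Pr[S_t\in\mathcal A_j]=e^{-tx_j}\Pr[S_t\setminus\{j\}\in\mathcal A_j]$. So $j$ is exposed with probability at least

$$(e^{tx_j}-1)\Pr[S_t\in\mathcal A_j]\ge tx_j\Pr[S_t\in\mathcal A_j].$$

Sum over $j$. ∎

**Proof of Theorem 1.** Since the greedy solution is available, we may assume that $p$ is large and $Z>0$. The parameters, together with an auxiliary number $\kappa$, are as follows.

i) $s=\lceil\sqrt{\ln p}\,\rceil$, $\ \tau=1/s$, $\ k=8s^4$, $\ t_0=s+\ln(6ks)$, $\ \kappa=e^{-s}$.

ii) $t_0=\ln p/(\ln\ln p)^2$, $\ \tau=0$, $\ k=1$, $\ s=\lceil\ln p/\ln t_0\rceil$, $\ \kappa=1/t_0$.

In both cases $\kappa\le\frac12$ and $\kappa^s\le1/p$.

First we count the calls. The check in Step 1 consists of $p$ submodular minimisations, each needing polynomially many calls [11]. If a violated inequality is found, then by Markov's inequality at least a fraction $1/(s+1)$ of $\mathcal C$ is deleted. This happens $O(sn)$ times for each budget. Step 3 involves at most $spn$ tests. By Proposition 2b), the total number of calls is $(np)^{O(1)}(n+1)^{2k}$.

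Now consider a budget with $Z\le Z'\le(1+1/s)Z$. An optimal solution is never deleted, either in Step 1 or, by Proposition 2a), in Step 3.

Fix an iteration and condition on everything up to the end of its Step 1. Then $x\in P(M_i)$ for all $i$, and $x_j\le2$ for all $j$. Let $\delta$ be the expected fraction of $\mathcal C$ deleted in Step 3. Fix $M=M_{i\theta}$ of rank $\rho\ge1$, and put

$$a_l=\mathbf E\,h_{M/U_l}(t_l).$$

By (1), $a_0\le D_M(t_0-1)\le\rho$.

The set $R_{l+1}$ is uniform in $\mathcal C$ and independent of $(U_l,S_{t_l})$. It therefore fails the test $(M/U_l,S_{t_l})$ with probability at most $\delta$. Its marginals are at most $x$, so the expected number of its elements outside the closure of $S_{t_l}$ in $M/U_l$ is at most $a_l$. Hence the expected number of exposed elements in this test is at most $ka_l+n\delta$.

We claim that

$$a_{l+1}\le\kappa(a_l+n\delta)+\rho/p.\tag{3}$$

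In case ii) this follows from Proposition 4b), applied to $M/U_l$ and $R_{l+1}$. In case i), take $\varepsilon=\tau/p$. Since $t_l\le t_0+2\le2s$,

$$k\ln(1+\tau/t_l)\ge\frac{k}{4s^2}=2s^2\ge\ln(2/\varepsilon).$$

So (1) and Proposition 4a) give

$$\tau a_{l+1}\le\mathbf E\,D_{M/U_{l+1}}(t_l+\tau)\le6e^{-t_0}(ka_l+n\delta)+\varepsilon\rho.$$

As $6ke^{-t_0}/\tau=\kappa$, this proves (3).

Iterating (3), we obtain

$$\mathbf E\,d_M(U_s\cup S_{t_s})\le a_s\le\kappa^s\rho+n\delta+2\rho/p\le(3/p+n\delta)\rho.$$

By (2), the $p$ extensions in Step 2 together have expected cost at most $(3+pn\delta)Z$. The set $U_s$ costs at most $sZ'$, and $S_{t_s}$ has expected cost at most $t_s(1+1/s)Z'$. Thus the recorded set has expected cost at most

$$\big[(1+1/s)^2(s+t_s)+3+pn\delta\big]Z.$$

The family $\mathcal C$ starts with at most $2^n$ members and never becomes empty. Hence the fractions deleted in Step 3, summed over all iterations, total at most $n\ln2$. The average of $\mathbf E\delta$ over the $pn^2$ iterations is therefore at most $1/(pn)$. The cheapest recorded set costs no more than the average one, so the performance measure is at most

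$$(1+1/s)^2(s+t_s)+4.$$

Substituting the parameters gives i) and ii). ∎

## 3. A matching lower bound

We now show that the order of magnitude in Theorem 1 i) cannot be improved, however the degree of the polynomial is allowed to depend on $p$.

**Theorem 2.** *For every sufficiently large fixed $p$, no randomised black box algorithm for $(S)$ making $n^{o(\log n)}$ calls has performance measure less than $\frac17\sqrt{\ln p}$, even if all $f_j=1$.*

As in [6], a secret polynomial is hidden among superpolynomially many others by matroids of the type introduced by Balcan and Harvey [1]. For covering, one such matroid is not enough, because an algorithm may buy several wrong polynomials and some further elements besides. We defeat this by taking a matroid union along the lines of a product set, and combining it with a variant of Feige's partition systems [5].

The notation of this section is independent of that of Section 2. Let

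$$K=\lceil\tfrac17\sqrt{\ln p}\,\rceil,\qquad s=2K,\qquad q=2^{16K},\qquad a=2s+4.$$

We assume that $K$ is large, and that $m$ is large in terms of $K$. Let $\mathbb F$ be the field of order $q$, let $V=\mathbb F^m$, and let $\mathcal P$ be the set of polynomials of degree at most 2 on $V$. Put $v=q^{m(a+1)}$.

Let $Y=V\times\mathbb F$, and let $\Gamma_c\subseteq Y$ be the graph of $c\in\mathcal P$. Then $|\Gamma_c|=q^m$, and by the Schwartz–Zippel lemma two distinct graphs share at most $\lambda=2q^{m-1}$ points. Let

$$W=\{1,\dots,\Delta\}\times Y^s,$$

where $\Delta$ is the power of $q$ for which $|W|=v/q^3$. A point of $W$ is written $y=(e,y_1,\dots,y_s)$.

**Proposition 5.** *There are matroids $\Omega_{\mathcal D}$ on $W$, one for each $\mathcal D\subseteq\mathcal P$, whose rank functions $\omega_{\mathcal D}$ have the following properties.*

a) *If $c\notin\mathcal D$, the set $\{y:\ y_i\in\Gamma_c\text{ for some }i\}$ is independent.*

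b) *If $c_1,\dots,c_s\in\mathcal D$ and $A=\{1,\dots,\Delta\}\times\Gamma_{c_1}\times\dots\times\Gamma_{c_s}$, then $\omega_{\mathcal D}(A)\le4s|A|/\sqrt q$.*

c) *For each $X\subseteq W$, we have $\omega_{\mathcal P\setminus\{c\}}(X)=\omega_{\mathcal P}(X)$ for all but at most $qs|W|$ polynomials $c$.*

**Proof.** Let $L=\sqrt q$ and $\psi(j)=\lambda\big(2Lj-\binom j2\big)$. Write $\Gamma_J=\bigcup_{c\in J}\Gamma_c$. For $X\subseteq Y$ define

$$\rho(X)=\min\Big\{q^m,\ \min_{J\subseteq\mathcal D,\ |J|\le2L}\big(\psi(|J|)+|X\setminus\Gamma_J|\big)\Big\}.$$

For $0\le j\le2L$ we have $\psi(j)\ge\lambda Lj$, which exceeds $q^m$ when $j>L$. The function $\rho$ is integral and nondecreasing, and $0\le\rho(X)\le|X|$.

We check submodularity for a pair $X,X'$. If $\rho(X)$ or $\rho(X')$ equals $q^m$, it follows from monotonicity. Otherwise the two values are attained by sets $J,J'$ of size at most $L$. We have

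$$|X\setminus\Gamma_J|+|X'\setminus\Gamma_{J'}|\ge|(X\cup X')\setminus\Gamma_{J\cup J'}|+|(X\cap X')\setminus(\Gamma_J\cap\Gamma_{J'})|$$

and

$$|(\Gamma_J\cap\Gamma_{J'})\setminus\Gamma_{J\cap J'}|\le\lambda|J\setminus J'|\,|J'\setminus J|=\psi(|J|)+\psi(|J'|)-\psi(|J\cup J'|)-\psi(|J\cap J'|).$$

Using $J\cup J'$ for $X\cup X'$ and $J\cap J'$ for $X\cap X'$ now gives the required inequality. So $\rho$ is the rank function of a matroid on $Y$.

If $c\in\mathcal D$, then $\rho(\Gamma_c)\le\psi(1)=4|\Gamma_c|/\sqrt q$. If $c\notin\mathcal D$, then $\Gamma_c$ is independent, since $|\Gamma_c\cap\Gamma_J|\le\lambda|J|\le\psi(|J|)$ for every admissible $J$.

An *$i$-line* is a copy of $Y$ in $W$ obtained by fixing all coordinates except $y_i$. Let $\rho_i$ be the direct sum of copies of $\rho$ over the $i$-lines, and let $\Omega_{\mathcal D}$ be the union of these $s$ matroids. By the matroid union theorem [11],

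$$\omega_{\mathcal D}(X)=\min_{T\subseteq X}\Big(|X\setminus T|+\sum_{i=1}^s\rho_i(T)\Big).$$

In a), the set $\{y:y_i\in\Gamma_c\}$ is independent for $\rho_i$, so the union over $i$ is independent in $\Omega_{\mathcal D}$. In b), each $i$-line meets $A$ in $\emptyset$ or in a copy of $\Gamma_{c_i}$, and we take $T=A$.

For c), fix a minimising $T$ for $\omega_{\mathcal P}(X)$. On each line where the value of $\rho$ is below $q^m$, fix a minimising $J$. These sets $J$ involve at most $qs|W|$ polynomials. Removing any other polynomial from $\mathcal P$ leaves the same value attainable, and removing a polynomial never lowers the minimum. ∎

Now we describe the ground set. Let $\mathcal U$ be the set of the $v$ affine maps $u:\mathbb F^a\to V$. Let $\Sigma$ be the set of polynomials of degree at most 2 on $\mathbb F^a$. Put

$$N=\mathcal U\times\Sigma,\qquad R_c=\{(u,c\circ u):u\in\mathcal U\}\quad(c\in\mathcal P).$$

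For $S\subseteq N$ write $S(u)=\{\sigma:(u,\sigma)\in S\}$.

A *frame* is a tuple $(u,t_0,\dots,t_s)$, where $u\in\mathcal U$ and $t_0,\dots,t_s$ are affinely independent points of $\mathbb F^a$. Its *image* is $w=(w_0,\dots,w_s)$, where $w_i=u(t_i)$. In a uniformly random frame, $u$ and $t_0$ are independent and uniform, and the image is uniform on $V^{s+1}$. For $\alpha\in\mathbb F$, let $\phi_S(w,\alpha)$ be the probability, for a random frame with image $w$, that $\sigma(t_0)=\alpha$ for some $\sigma\in S(u)$.

We use the degree 2 case of the line–point test of Harsha, Kumar, Saptharishi and Sudan.

**Proposition 6** [7, Theorem 1.5]. *There is an absolute constant $\gamma>0$ such that the following holds whenever $\varepsilon>\varepsilon_0>(2/q)^\gamma$. Let $F:V\to\mathbb F$, and assign to each line of $V$ a polynomial of degree at most 2. If, at a random point of a random line, $F$ agrees with the polynomial of the line with probability at least $\varepsilon$, then $F$ agrees with some $g\in\mathcal P$ on at least a fraction $\varepsilon-\varepsilon_0$ of $V$.* ∎

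**Proposition 7.** *Suppose that $|S|\le Kv$ and that $|S\cap R_c|<v/2$ for all $c\in\mathcal P$. Then for $w$ uniform in $V^{s+1}$,*

$$\mathbf E\prod_{\alpha\in\mathbb F}\big(1-\phi_S(w,\alpha)\big)\ge\tfrac14e^{-4K}.$$

**Proof.** We begin with a standard sampling inequality. Let $\xi$ and $\zeta$ be random variables. Suppose that two copies of $\xi$, drawn independently given $\zeta$, are within total variation distance $q^{-4}$ of being independent. Then for any set $G$, the variance of $\Pr[\xi\in G\mid\zeta]$ is at most $q^{-4}$. Hence, for any event $E$ determined by $\zeta$,

$$\big|\Pr[E,\ \xi\in G]-\Pr[E]\Pr[\xi\in G]\big|\le q^{-2}.\tag{4}$$

The hypothesis holds in the following two situations.

(A) The frame is conditioned on the value of $w_0$, with $\zeta=(u,t_0)$ and $\xi=(w_1,\dots,w_s)$. Indeed, $t_0$ and two independent choices of $(t_1,\dots,t_s)$ are jointly affinely independent except with probability at most $q^{2s-a}=q^{-4}$. When they are, the two copies of $\xi$ are independent and uniform.

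(B) The frame is uniform, with $\zeta=u$ and $\xi=w_0$. Here two independent choices of $t_0$ coincide with probability $q^{-a}$.

Call $\alpha$ *popular* at $w$ if $\phi_S(w,\alpha)>\frac34$. We claim that at most a quarter of all $w$ have a popular value. Suppose not. Then there is a set $B\subseteq V$ of density at least $\frac18$ such that, for each $b\in B$, at least $\frac18$ of the tuples $w$ with $w_0=b$ have a popular value. For $b\in B$ choose a value $F(b)$ that is popular at a fraction at least $1/(8q)$ of these tuples. By (4) in situation (A),

$$\Pr[\sigma(t_0)=F(b)\text{ for some }\sigma\in S(u)\mid w_0=b]\ge\tfrac34-\tfrac8q\ge0.7\qquad(b\in B).\tag{5}$$

Extend $F$ to $V$ so that each $g\in\mathcal P$ agrees with $F$ on at most $2q^{m-1}$ points outside $B$. A random extension has this property for large $m$: by Hoeffding's inequality it fails for a given $g$ with probability at most $\exp(-2q^{m-2})$, and $|\mathcal P|\le q^{(m+1)^2}$.

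By (5), some $\sigma\in S(u)$ satisfies $\sigma(t_0)=F(u(t_0))$ with probability at least $0.7/8>\frac1{12}$. Also $\Pr[|S(u)|>24K]\le\frac1{24}$. Choosing a random member of each nonempty $S(u)$ therefore shows that there are $\sigma_u\in\Sigma$, $u\in\mathcal U$, with

$$\Pr[\sigma_u(t_0)=F(u(t_0))]\ge\frac1{576K}.$$

Restrict $u$ and $\sigma_u$ to the line through $t_0$ in the first coordinate direction. Except with probability $q^{-m}$, this gives a uniform line of $V$, a polynomial of degree at most 2 on it, and a uniform point of it. Assigning to each line its best fitting polynomial, we see that Proposition 6 applies with $\varepsilon=2\varepsilon_0=1/(600K)$.

We obtain $g\in\mathcal P$ such that $G=\{b\in B:g(b)=F(b)\}$ has density $\mu\ge1/(1300K)$ in $V$. The probability that some $\sigma\in S(u)$ other than $g\circ u$ agrees with $g\circ u$ at $t_0$ is at most $2K/q$. So (5) gives

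$$\Pr[g\circ u\in S(u),\ w_0\in G]\ge0.7\mu-2K/q.$$

By (4) in situation (B),

$$\Pr[g\circ u\in S(u)]\ge0.7-(2K/q+q^{-2})/\mu>\tfrac12.$$

This contradicts $|S\cap R_g|<v/2$ and proves the claim.

Finally, $\sum_\alpha\phi_S(w,\alpha)$ has mean at most $K$, so it is at most $2K$ for at least half of all $w$. For at least a quarter of all $w$, this holds and no value is popular. For these $w$ the product is at least $e^{-4K}$, since $1-z\ge e^{-2z}$ for $0\le z\le\frac34$. ∎

**Proof of Theorem 2.** *The matroids.* A random *system of classes* is constructed as follows, independently for each $y\in W$. Write $y_i=(w_i,\beta_i)$ for $i=1,\dots,s$, and draw $w_0$ uniformly from $V$. For each $\alpha\in\mathbb F$ draw an independent random frame $(u^\alpha,t_0^\alpha,\dots,t_s^\alpha)$ with image $(w_0,\dots,w_s)$. Put

$$C_y=\bigcup_{\alpha\in\mathbb F}\big\{(u^\alpha,\sigma):\ \sigma(t_0^\alpha)=\alpha,\ \ \sigma(t_i^\alpha)\ne\beta_i\text{ for }i=1,\dots,s\big\}.$$

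This set is nonempty, because the points of a frame are affinely independent. Moreover,

$$R_c\cap C_y\ne\emptyset\quad\text{if and only if}\quad y_i\notin\Gamma_c\text{ for all }i.\tag{6}$$

For the "if" part, take $\alpha=c(w_0)$; the "only if" part is immediate.

Call $y$ *kept* if none of its $q$ maps $u^\alpha$ is drawn for any other point of $W$. As $y$ ranges over $W$, the tuple $(w_1,\dots,w_s)$ is equidistributed. So each fixed map is drawn $q|W|/v=q^{-2}$ times in expectation, and each $y$ fails to be kept with probability at most $1/q$.

The classes of the kept points are pairwise disjoint. Restrict $\Omega_{\mathcal D}$ to the kept points and take the dual. Replace each kept $y$ by the parallel class $C_y$, and make all other elements of $N$ loops. The result is a matroid $M$ on $N$ with

$$d_M(S)=|X(S)|-\omega_{\mathcal D}(X(S)),\qquad\text{where }X(S)=\{y\text{ kept}:C_y\cap S=\emptyset\}.\tag{7}$$

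Thus $S$ spans $M$ exactly when $X(S)$ is independent in $\Omega_{\mathcal D}$.

Take $p$ independent systems of classes. For each $\mathcal D$ they give an instance $I_{\mathcal D}$ of $(S)$ with unit costs. By (6) and Proposition 5a), the set $R_c$ is feasible in $I_{\mathcal P\setminus\{c\}}$, so that instance has $Z\le v$.

*Small feasible sets reveal the secret.* Let $|S|\le Kv$. As long as some $R_c$ contains at least $v/2$ elements of what remains of $S$, remove those elements. This happens at most $2K=s$ times. Padding with the zero polynomial, we obtain a list $c_1,\dots,c_s$, determined by $S$, such that

$$S\subseteq S'\cup R_{c_1}\cup\dots\cup R_{c_s},$$

where $S'$ satisfies the hypotheses of Proposition 7.

Let $A=\{1,\dots,\Delta\}\times\Gamma_{c_1}\times\dots\times\Gamma_{c_s}$, so that $|A|=|W|q^{-s}$. Consider one system of classes and a point $y\in A$. By (6), $C_y$ misses every $R_{c_i}$. Given $w_0$, it misses $S'$ with probability at least $\prod_\alpha(1-\phi_{S'}(w,\alpha))$. The tuple $(w_1,\dots,w_s)$ is equidistributed as $y$ ranges over $A$, so Proposition 7 gives

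$$\mathbf E\,|X(S)\cap A|\ge\Big(\tfrac14e^{-4K}-\tfrac1q\Big)|A|\ge\Big(\frac{4s}{\sqrt q}+\frac1q\Big)|A|.$$

Redraw the random choices for a single point $y$. Each of its old maps can cause at most one other point to become kept, and each of its new maps can cause at most one to cease to be kept. So $|X(S)\cap A|$ changes by at most $2q+1\le3q$. By the bounded differences inequality [10],

$$\Pr\Big[|X(S)\cap A|\le\frac{4s|A|}{\sqrt q}\Big]\le\exp\Big(-\frac{2(|A|/q)^2}{9q^2|W|}\Big)\le\exp(-vq^{-2s-8}).\tag{8}$$

Since $64\ln2<49$, for large $p$ we have $p\ge2^{16K(4K+9)}=q^{2s+9}$. So the event in (8) occurs in all $p$ systems with probability at most $e^{-qv}$. On the other hand $\ln|\Sigma|=O(K^3)$, so the number of sets $S$ with $|S|\le Kv$ is at most

$$(e|\Sigma|)^{Kv}=\exp(O(K^4)v)<e^{qv}.$$

We may therefore fix the $p$ systems so that, for every such $S$, some system has $|X(S)\cap A|>4s|A|/\sqrt q$. By Proposition 5b) and (7), it follows that

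$$\text{if }|S|\le Kv\text{ and }S\text{ is feasible in }I_{\mathcal P\setminus\{c\}},\text{ then }c\text{ is in the list of }S.\tag{9}$$

*The secret cannot be found.* Consider an algorithm making at most $Q=n^{o(\log n)}$ calls. Fix its coins and run it on $I_{\mathcal P}$. By (7), each answer $d_M(\emptyset)-d_M(S)$ involves two values of $\omega_{\mathcal P}$. By Proposition 5c), for all but at most $2qsnQ$ polynomials $c$, the run on $I_{\mathcal P\setminus\{c\}}$ is identical and returns the same set. If that set has at most $Kv$ elements, then by (9) it is feasible for at most $s$ of these $c$.

Hence the solution returned for $I_{\mathcal P\setminus\{c\}}$ has more than $Kv$ elements for all but at most $2qsnQ+s$ polynomials $c$. Now $n=q^{m(a+1)}|\Sigma|$, while $|\mathcal P|\ge q^{m^2/2}=n^{\Omega(\log n)}$. The exceptional polynomials thus form a fraction $o(1)$ of $\mathcal P$ as $m\to\infty$. Averaging over the coins, there is some $c$ for which the expected value of the solution is at least $(1-o(1))Kv\ge(1-o(1))KZ$. So the performance measure is at least $K$. ∎

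**Corollary.** *Let $\alpha(p)$ be the infimum of the performance measures of randomised black box algorithms for $(S)$ with $p$ matroids that make a number of calls polynomial in $n$. Then $\alpha(p)=\Theta(\sqrt{\ln p})$ as $p\to\infty$.* ∎

Theorem 2 applies a fortiori to deterministic algorithms, and to algorithms that see only the sum $z=\sum_i r_i$. Theorem 1 uses both randomisation and the separate rank functions, and we do not know whether either can be dispensed with. We also leave open the constant in the Corollary, and whether the order $\sqrt{\ln p}$ can be reached with a polynomial whose degree does not depend on $p$.

## References

[1] M.-F. Balcan and N. J. A. Harvey, Submodular functions: learnability, structure, and optimization, *SIAM J. Comput.* **47** (2018), 703–754.

[2] G. Calinescu, C. Chekuri, M. Pál and J. Vondrák, Maximizing a submodular set function subject to a matroid constraint, *Proc. IPCO* (2007), 182–196.

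[3] I. Dinur and D. Steurer, Analytical approach to parallel repetition, *Proc. STOC* (2014), 624–633.

[4] I. Doron-Arad, A. Kulik and H. Shachnai, You (almost) can't beat brute force for 3-matroid intersection, arXiv:2412.02217 (2024).

[5] U. Feige, A threshold of $\ln n$ for approximating set cover, *J. ACM* **45** (1998), 634–652.

[6] M. Hajiaghayi and D. Mittal, Settling the approximability of $k$-set packing, $k$-dimensional matching, and $k$-matroid intersection, arXiv:2612.07662 (2026).

[7] P. Harsha, M. Kumar, R. Saptharishi and M. Sudan, An improved line-point low-degree test, arXiv:2311.12752 (2023).

[8] N. Harvey, V. Mirrokni, D. Karger, V. Savova and L. Peshkin, Matroids hitting sets and unsupervised dependency grammar induction, arXiv:1705.08992 (2017).

[9] N. Littlestone, Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm, *Machine Learning* **2** (1988), 285–318.

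[10] C. McDiarmid, On the method of bounded differences, in *Surveys in Combinatorics*, Cambridge University Press (1989), 148–188.

[11] A. Schrijver, *Combinatorial Optimization: Polyhedra and Efficiency*, Springer (2003).

[12] M. Talagrand, Concentration of measure and isoperimetric inequalities in product spaces, *Publ. Math. IHÉS* **81** (1995), 73–205.

[13] L. A. Wolsey, An analysis of the greedy algorithm for the submodular set covering problem, *Combinatorica* **2** (1982), 385–393.
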